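# Vehicle overload in integer formulations of the graphical vehicle routing problem

Claude

*Autonomous unpublished manuscript*

A solution of the graphical vehicle routing problem records how many times each edge of a network is used by k vehicles of capacity C. Integrality, even degrees and the capacity constraints are known not to force such a vector to split into feasible routes. We determine, up to a constant factor, how much further inequalities can help in the worst case.

For every C ≥ 26 we construct planar instances with unit demands and positive costs in which the convex hull of the feasible solutions contains an optimal integral vector with even degrees, every decomposition of which gives some vehicle a load of Ω(C log k). For fixed γ > 0, the same order of overload persists in every convex formulation with at most n/k^γ auxiliary integer variables, where n is the number of clients. The order is best possible, since for arbitrary demands the capacity constraints already guarantee loads of O(C log k).

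*Key words:* Vehicle routing, polyhedron, graphical relaxation, integer formulation.

## 1. Introduction

When vehicles are routed on a road network, the most economical model has one integer variable per edge, counting the traversals by all vehicles together. For a single vehicle this works perfectly: the tours are the nonnegative integral vectors that have even degrees and satisfy the cut constraints (Cornuéjols, Fonlupt and Naddef [6]).

Cornuéjols and Harche [7] carried this approach over to k capacitated vehicles and found several classes of facets of the resulting polyhedron GVRP(G). They also reported an example of Fleischmann [8], in which an integral vector with even degrees satisfies the capacity constraints but cannot be split into feasible routes. They noted that the strongest right-hand sides for these constraints do not remove the example. It is natural to ask whether other inequalities would do better, if not by excluding such vectors, then by ensuring that the vehicles are only moderately overloaded.

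The same difficulty arises in neighbouring problems. Aggregated edge models serve as relaxations in capacitated arc routing (Belenguer and Benavent [1], Bode and Irnich [3]) and in split delivery routing (Belenguer, Martinez and Mota [2]). Ozbaygin, Karasan and Yaman [11] remove their infeasible solutions by adding vehicle-indexed variables or by splitting nodes.

The closest negative results that we know concern one vehicle. Following Carr and Simonetti [4], Walter [12] proved that the graphical traveling salesman problem has no formulation in which only the edge variables are required to be integral. That obstruction disappears once even degrees are imposed. Here we impose even degrees at no charge, and we ask only for approximate feasibility.

We use the notation of [7]. Let G = (V, E) be a connected graph with a depot $v_0$ and a set $N=V\setminus\{v_0\}$ of n clients with demands $d_v>0$. We assume that N can be partitioned into k nonempty sets of demand at most C. The set of edges with exactly one end in S is δ(S), and $x(F)=\sum_{e\in F}x_e$. Logarithms are in base 2.

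A vector $x\in\mathbb Z_+^E$ is *even* if x(δ(v)) is even for all v. We identify x with the multigraph having $x_e$ copies of each edge e. A *route* is a nonzero even vector whose support is connected and contains $v_0$. A *decomposition* of x expresses it as a sum of k routes. An *assignment* gives each client to a route that visits it, and the *load* of a route is the demand assigned to it. The vector x is a *k-tour* if it has a decomposition and an assignment with all loads positive and at most C. The convex hull of the k-tours is GVRP(G). Every k-tour satisfies

$$x(\delta(v_0))\ge 2k, \tag{1}$$

$$x(\delta(S))\ge 2\lceil d(S)/C\rceil\quad\text{for } S\subseteq N. \tag{2}$$

The *overload* λ(x) of an even vector is the least λ such that x has a decomposition and an assignment with all loads at most λC. It is infinite if no such λ exists.

A *model with t auxiliary integer variables* is a convex set $K\subseteq\mathbb R^E\times\mathbb R^t$. It *admits* an even vector x if (x, z) ∈ K for some $z\in\mathbb Z^t$. The number of constraints is unrestricted. So is the number of continuous variables, since projection preserves convexity.

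Our main result, Theorem 4.1, shows that even the model K = GVRP(G) admits vectors of overload Ω(log k). This happens on planar graphs with unit demands, for every C ≥ 26, and at optimal solutions for a positive cost vector. With t ≥ 1 auxiliary integer variables, the worst overload on such instances is still at least

$$\tfrac1{260}\big\lfloor\log\min\{k,\;n/(208t)\}\big\rfloor .$$

The result concerns the recovery of routes from an integral solution. A complete description of GVRP(G) does, of course, give the correct optimal value.

Section 2 contains basic facts about models and shows that (1) and (2) keep the overload within O(log k). Section 3 introduces the switch, the small configuration on which the lower bound rests. Section 4 assembles switches into towers and proves the main theorem. Section 5 gives two examples.

## 2. Basic properties

The first lemma is the parity argument behind the midpoint lemma of Lubin, Zadik and Vielma [10].

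**Lemma 2.1.** *Let a model with t auxiliary integer variables admit every member of a finite set X, and suppose that the midpoint of any two members of X is even. Then X has a subset of cardinality at least $2^{-t}|X|$ all of whose pairwise midpoints are admitted.*

**Proof.** For each x ∈ X choose an integral z(x) with (x, z(x)) ∈ K, and take a largest subset on which z(x) is constant modulo 2. For x and x′ in this subset, (z(x) + z(x′))/2 is integral. The result follows from the convexity of K. □

With enough auxiliary variables, a standard encoding gives an exact model.

**Proposition 2.2.** *Some model with $|E|\lceil\log(2k+1)\rceil$ auxiliary integer variables admits exactly the k-tours.*

**Proof.** Let Y be the set of k-tours with all entries at most 2k. Every k-tour dominates a member of Y, because two copies of an edge can be removed from a route that uses it three or more times. Conversely, let x be even and x ≥ y ∈ Y. Then x − y is a sum of cycles, each of which can be added to a route of y that it meets, so x is a k-tour.

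Let z(y) list the binary digits of the entries of y, and put
$$K=\operatorname{conv}\{(y,z(y)):y\in Y\}+(\mathbb R_+^E\times\{0\}).$$
A 0,1 vector is not a convex combination of other 0,1 vectors. Hence K admits exactly the even vectors that dominate a member of Y. □

The next theorem provides the benchmark for our lower bound. A logarithmic loss of a similar kind is known for confluent flows (Chen et al. [5]), where a flow is rounded to trees rather than to closed walks.

**Theorem 2.3.** *Let x be an even vector satisfying (1) and (2), and let j ≥ 0 be an integer. Then x has a decomposition and an assignment of some of the clients such that all loads are at most (4j + 2)C and the unassigned demand is at most $2^{-j}d(N)$. In particular,*
$$\lambda(x)\le 4\lceil\log k\rceil+3 .$$

**Proof.** Scale the demands so that C = 1. Delete the depot from the multigraph x and, for each deleted edge, place a *token* at its client end. Tokens will move and collect demand. At any time, let H be the remaining multigraph on N, let τ(v) be the number of tokens at v, and let d′(v) be the unassigned demand at v. We maintain two properties:

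(i) $\tau(v)+\deg_H(v)$ is even for all v ∈ N;

(ii) $\sigma(S)=\tau(S)+|\delta_H(S)|-2d'(S)\ge0$ for all S ⊆ N.

Both hold initially. We perform phases i = 1, …, j. In phase i, a token is *active* while its load is less than 2i, and an active token at u may take either of two steps.

- It may collect the demand of u, if u is unassigned.
- It may move along an edge uv of H, which is then deleted, provided that (ii) remains true.

Both steps preserve (i) and (ii). The phase ends when no step is possible.

Consider the end of a phase. Let Y be the set of nodes holding an active token, and let r be the number of inactive tokens. Then d′ vanishes on Y. A move from u to v lowers σ(S) by 2 if u ∈ S and v ∉ S, and otherwise leaves it unchanged. Therefore

$$\text{for each edge } uv \text{ of } H \text{ with } u\in Y,\ \text{some } S \text{ has } u\in S,\ v\notin S,\ \sigma(S)<2. \tag{3}$$

**Claim 1.** *If u ∈ Y is not isolated in H, then $\tau(u)\le\deg_H(u)-2$.*

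*Proof.* Take an edge uv and a set S as in (3). Then
$$2>\sigma(S)-\sigma(S\setminus\{u\})\ge\tau(u)+1-(\deg_H(u)-1).$$
So $\tau(u)<\deg_H(u)$, and the claim follows from (i).

**Claim 2.** *d′(N) ≤ r.*

*Proof.* By Gale's supply–demand theorem [9], (ii) is equivalent to the existence of supplies 0 ≤ b(v) ≤ τ(v) and a flow in H, of absolute value at most 1 on each edge, such that b(v) plus the net inflow at v equals 2d′(v) for every v. Call an edge *saturated* if it carries one unit. By pushing flow around cycles, we may assume that the unsaturated edges form a forest.

No saturated edge leaves a node of Y. Indeed, if one unit went from u ∈ Y to v, the set S in (3) would satisfy $2d'(S)\le\tau(S)+|\delta_H(S)|-2$, contrary to σ(S) < 2.

Let φ(v) be the degree of v in the forest, and let p(v) be the number of saturated edges entering v minus the number leaving v. Define
$$q(v)=\begin{cases}p(v)+\varphi(v)-2&\text{if }\varphi(v)\ge1,\\ p(v)&\text{if }\varphi(v)=0.\end{cases}$$
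Since p(N) = 0 and a forest has average degree less than 2, we have q(N) ≤ 0.

Let v ∉ Y. If φ(v) = 0, then τ(v) + p(v) ≥ 2d′(v) ≥ 0. If φ(v) ≥ 1, then τ(v) + p(v) + φ(v) > 2d′(v) ≥ 0. The left-hand side is even by (i), so it is at least 2. In both cases q(v) ≥ −τ(v).

Now let v ∈ Y, so that $p(v)+\varphi(v)=\deg_H(v)$. If v is isolated, then q(v) = b(v) = 0. Otherwise Claim 1 gives $q(v)\ge\deg_H(v)-2\ge\tau(v)\ge b(v)$.

All tokens outside Y are inactive. It follows that
$$b(Y)\le q(Y)\le-q(N\setminus Y)\le\tau(N\setminus Y)\le r .$$
Hence 2d′(N) = b(Y) + b(N∖Y) ≤ 2r, which proves the claim.

Let $D_i$ be the unassigned demand after phase i, with $D_0=d(N)$. Since no demand exceeds 1, all loads are less than 2i + 1 after phase i. A token that is inactive at the end of phase i has therefore gained more than 1 during that phase. By Claim 2, $D_i\le D_{i-1}-D_i$, and so $D_j\le2^{-j}d(N)$.

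It remains to form the routes. Add to H a new node, joined by one edge to the position of each token. By (i), the resulting multigraph splits into simple cycles, where cycles of length two are allowed. In each cycle through the new node, replace the two new edges by the walks of the two tokens from the depot. This gives $x(\delta(v_0))/2\ge k$ routes, each of load at most 4j + 2.

The support of x is connected and spanning by (2), so the other cycles can be attached to these routes one after another. While more than k routes remain, merge the two lightest. Their combined load is less than 2, because d(N) ≤ k.

For j = ⌈log k⌉ the unassigned demand is at most 1. Giving each remaining client to any route that visits it proves the last statement. □

## 3. Switch configurations

A *switch* with *ends* s and s′ is the graph with twelve inner nodes and twenty edges formed by:

(i) two paths $P^\varepsilon=(s,u_1^\varepsilon,u_2^\varepsilon,u_3^\varepsilon,s')$, ε = 0, 1, called the *rails*;

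(ii) for each ε, two nodes adjacent to $u_1^\varepsilon$ and $u_3^\varepsilon$, which form with them a 4-cycle $Q^\varepsilon$;

(iii) two nodes α and β, both adjacent to $u_2^0$ and $u_2^1$.

The six nodes of degree two in (ii) and (iii) are the *connectors*. A switch has a plane drawing with both ends on the outer face. Whenever a switch occurs in G, its inner nodes are clients and have no other incident edges. Its essential property is that

$$\delta(V(Q^\varepsilon))\ \text{is exactly the edge set of } P^\varepsilon. \tag{4}$$

The *local walk* $L^0$ is
$$s,\ u_1^1,\ (\text{once around }Q^1),\ u_2^1,\ \alpha,\ u_2^0,\ \beta,\ u_2^0,\ u_3^0,\ (\text{once around }Q^0),\ s'.$$
It visits all twelve inner nodes. The local walk $L^1$ is obtained by exchanging the superscripts 0 and 1.

The *state* $w^\varepsilon$ is the vector counting the edges of $L^\varepsilon$ and $P^\varepsilon$ together. In either state, one vehicle can serve the whole switch while a second crosses it without serving anyone. The device of visiting β by a doubled edge from either side appears in [4].

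**Lemma 3.1.** *The midpoint of $w^0$ and $w^1$ is the all-ones vector. Each of these three vectors has sum 20, degree 2 at both ends, and even degrees at the inner nodes.*

**Proof.** The vector $w^0$ equals 2 on $u_2^0\beta$, $u_2^0u_3^0$ and $u_3^0s'$. It equals 0 on the three corresponding edges with superscript 1, and 1 on the other fourteen edges. The vector $w^1$ is symmetric. The assertions follow. □

At the midpoint, no vehicle can cross without serving someone. Given a decomposition, call a client *private* to a route if that route alone visits it.

**Lemma 3.2.** *Let x equal 1 on every edge of a switch, and let T be a route in a decomposition of x.*

(a) *If T contains an s–s′ path in the switch, then some connector of the switch is private to T.*

(b) *If T contains two edge-disjoint such paths, then all six connectors are private to T.*

**Proof.** Each connector has degree 2 in x, so it is visited by exactly one route.

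(a) If the path contains a connector, we are done. Otherwise it is a rail $P^\varepsilon$. By (4), T then uses the only copy of every edge leaving $Q^\varepsilon$. No other route can reach $Q^\varepsilon$ from the depot, so the connectors of $Q^\varepsilon$ are private to T.

(b) In this case T uses all four edges between the ends and the inner nodes, so no other route reaches an inner node. □

## 4. Tower configurations

Let k ≥ 2, C ≥ 26 and h be integers with 1 ≤ h ≤ log k. Put
$$g=\lfloor C/26\rfloor\ge C/52,\qquad p=\lfloor k/2^h\rfloor\ge k/2^{h+1}.$$
A *chain* consists of g switches joined end to end, in *positions* 1, …, g. It has 13g − 1 nodes besides its two ends.

Let $m_i=2^{h-i}$ for 1 ≤ i ≤ h, and let $m_{h+1}=1$. Then

$$m_{i+1}+\dots+m_{h+1}=m_i\quad\text{for }1\le i\le h. \tag{5}$$

A *tower* is built on nodes $s_0=v_0,s_1,\dots,s_{h+1}$ as follows.

(i) For 1 ≤ i ≤ h, join $s_{i-1}$ to $s_i$ by $2m_i$ chains, and attach $m_i(C-26g+2)-1$ leaves to $s_i$. *Level i* consists of $s_i$, these leaves, and the nodes of these chains other than their ends.

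(ii) Join $s_h$ to $s_{h+1}$ by an edge, and attach C − 1 leaves to $s_{h+1}$. *Level h + 1* consists of $s_{h+1}$ and these leaves.

Level i has exactly $m_iC$ nodes, so a tower has $2^hC$ clients.

The graph G(k, C, h) consists of p towers sharing only the depot, together with $(k-2^hp)C$ leaves attached to the depot. It is simple and planar, and every edge outside the switches is a bridge. It has n = kC clients, all of which receive demand 1.

**Theorem 4.1.** *Let k ≥ 2, C ≥ 26 and 1 ≤ h ≤ log k be integers, and let G = G(k, C, h). There is a positive cost vector c with the following properties.*

(a) *The minimum of cx over GVRP(G) is attained by an even vector x with λ(x) ≥ h/26.*

(b) *Every model that admits all minimum-cost k-tours and has $t\le n/(208\cdot2^h)$ auxiliary integer variables also admits an even vector x of the same cost with λ(x) ≥ h/260.*

In (b) the model may exclude k-tours that are not optimal. The bound therefore also applies to inequalities derived from the objective function, as long as they keep all optimal k-tours.

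For $\omega\in\{0,1\}^{p\times g}$, define a vector $x^\omega$ as follows. In tower a, every switch in position j is in state $w^{\omega_{aj}}$, whatever its chain and level. Every bridge has value 2. By Lemma 3.1, the midpoint of any two of these vectors is even. The theorem will follow from the next three lemmas.

**Lemma 4.2.** *Every $x^\omega$ is a k-tour.*

**Proof.** In each tower, allot $m_i$ vehicles to level i. For i ≤ h, group the chains of level i into $m_i$ pairs. On each pair, $x^\omega$ is the sum of two closed walks through $s_{i-1}$ and $s_i$, one made of local walks and the other of rails.

Give one closed walk of the first kind to each vehicle of level i. Give one of the second kind to each vehicle of the higher levels, which is possible by (5). The vehicle of level h + 1 also receives the doubled edge $s_hs_{h+1}$. Every vehicle of level i now has a route containing $v_0$ and $s_i$.

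For i ≤ h, a vehicle of level i serves the 26g − 2 nodes inside its two chains. Share $s_i$ and its leaves among the $m_i$ vehicles so that each has load C, adding the doubled leaf edges to the corresponding routes. The vehicle of level h + 1 serves that level in the same way. The remaining $k-2^hp$ vehicles serve C leaves of the depot each. □

**Lemma 4.3.** *There is a positive cost vector for which every $x^\omega$ is a minimum-cost k-tour.*

**Proof.** In each tower, let $S_i$ be the union of levels i, …, h + 1. By (5), $|S_{i+1}|=m_iC$ for 1 ≤ i ≤ h. Thus every k-tour y satisfies

$$y(\delta(S_{i+1}))\ge2m_i\quad(1\le i\le h),\qquad y(\delta(v))\ge2\quad(v\text{ a connector}). \tag{6}$$

Let $fy\ge f_0$ be the sum of the inequalities (6) over all towers. Each $x^\omega$ satisfies it with equality. Moreover $x^\omega(E)=M$, where M is twenty times the number of switches plus twice the number of bridges.

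Put $c_e=1+Mf_e$. A k-tour with $fy\ge f_0+1$ costs more than $x^\omega$. It is therefore enough to prove that y(E) ≥ M for every k-tour y satisfying (6) with equality.

Fix a feasible decomposition and assignment of y, a tower, and a level i ≤ h. Each route meeting $S_{i+1}$ uses at least two edges of $\delta(S_{i+1})$, and these routes must serve $m_iC$ clients there. So there are exactly $m_i$ of them, and they serve no client outside $S_{i+1}$. Call them *through routes*. Every connector has degree 2 in y and is served by the only route that visits it. Hence the through routes avoid the connectors of level i.

A route is connected and has even degrees, so it contains two edge-disjoint paths between any two of its nodes. Every $s_{i-1}$–$s_i$ path that avoids the connectors has 4g rail edges. The through routes therefore use at least $8gm_i$ rail edges of level i. This is four for each of the $2gm_i$ switches of that level.

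Each cycle $Q^\varepsilon$ of level i is visited by a route that is not a through route. By (4), that route uses at least two edges of $P^\varepsilon$, counted with multiplicity. This accounts for four more rail edges per switch. The connectors account for twelve further edges per switch, making twenty in all. Finally, y is at least 2 on every bridge. Hence y(E) ≥ M. □

**Lemma 4.4.** *Suppose that ω and ω′ differ in ℓ positions of some tower. In every decomposition of $x=(x^\omega+x^{\omega'})/2$, some route has at least 2hℓ private clients in that tower.*

**Proof.** Let T be a route visiting the node $s_{h+1}$ of the tower. It contains two edge-disjoint paths from $v_0$ to $s_{h+1}$. Each of them crosses one whole chain of every level i ≤ h.

Fix such a level and one of the ℓ positions. By Lemma 3.1, x is the all-ones vector on every switch of that level in that position. If the two paths cross different switches there, Lemma 3.2(a) gives a connector private to T in each. If they cross the same switch, Lemma 3.2(b) gives six. Summing over the hℓ choices of level and position proves the lemma. □

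**Proof of Theorem 4.1.** Take c from Lemma 4.3. All the midpoints considered below then have the optimal cost.

(a) Let ω and ω′ differ in every entry. The midpoint of $x^\omega$ and $x^{\omega'}$ is even and belongs to GVRP(G). A private client must be assigned to the route that visits it. By Lemma 4.4, some load is at least 2hg ≥ hC/26.

(b) Put m = pg. Then $m\ge n/(104\cdot2^h)$, so t ≤ m/2. By Lemma 2.1, there is a set $A\subseteq\{0,1\}^m$ with $|A|\ge2^{m/2}$ such that $(x^\omega+x^{\omega'})/2$ is admitted for all ω, ω′ ∈ A.

The number of points of $\{0,1\}^m$ that differ from a given point in at most m/10 entries is
$$\sum_{i\le m/10}\binom mi\le9^{m/10}\sum_{i=0}^m\binom mi9^{-i}=\Big(9^{1/10}\cdot\frac{10}9\Big)^m<1.39^m<2^{m/2}.$$
So two members of A differ in more than m/10 entries, and hence in more than g/10 positions of some tower. By Lemma 4.4, their midpoint forces a load greater than hg/5 ≥ hC/260. □

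Lemma 4.4 counts only private clients and does not use the number of routes. The overload of these vectors therefore persists if demands may be split, or if more than k routes are allowed.

**Corollary 4.5.** *Let k ≥ 2 and C ≥ 26 be integers, and let 0 < γ ≤ 1. Consider the complete graph with n = kC clients of unit demand. Among the models that admit all k-tours and have at most $n/k^\gamma$ auxiliary integer variables, the best guarantee on the overload of admitted vectors lies between*
$$\frac{\gamma\log k-9}{260}\qquad\text{and}\qquad4\lceil\log k\rceil+3 .$$
*The upper bound is achieved by (1) and (2), with no auxiliary variables.*

**Proof.** The upper bound is Theorem 2.3. For the lower bound, let h = ⌊γ log k − 8⌋. We may assume h ≥ 1, since otherwise the bound is negative. Then $n/k^\gamma\le n/(208\cdot2^h)$. Set the variables outside a spanning copy of G(k, C, h) to zero and apply Theorem 4.1(b). □

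Theorem 2.3 says that the demand left unserved decreases exponentially with the permitted load. The next result shows that a complete description of GVRP(G) can improve only the constant in the exponent.

**Corollary 4.6.** *Let μ ≥ 1 and C ≥ 26 be integers, let h = 26(μ + 1), and let $k\ge2^h$. For G = G(k, C, h), the polyhedron GVRP(G) contains an even vector such that, in every decomposition, every partial assignment with loads at most μC leaves at least $2^{-h-1}n$ clients unassigned.*

**Proof.** Take the vector of Theorem 4.1(a). By Lemma 4.4, each tower contains at least 2hg ≥ (μ + 1)C clients that are private to one route. At least C of them are unassigned. The total is at least $pC\ge2^{-h-1}n$. □

## 5. Two examples

The constants in Theorem 4.1 have not been optimized, and the theorem is informative only for large k. Our first example shows that already for two vehicles and unit demands, no valid inequalities can remove the difficulty found by Fleischmann.

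Let k = 2 and C = 14. Take one switch whose end s is the depot. Join s′ to the depot by two further paths, a short one with one inner node and a long one with fourteen. The graph is planar and has maximum degree 4, with 37 edges and 28 clients of unit demand.

For ε = 0, 1, let one vehicle follow $L^\varepsilon$ and return by the short path, serving the fourteen clients that it visits. Let the other follow $P^\varepsilon$ and serve the inner nodes of the long path on its return. By Lemma 3.1, the midpoint of these two 2-tours is the all-ones vector. It is even, and it satisfies every inequality valid for GVRP(G).

In any decomposition of this vector, one route contains the whole long path and has fourteen private clients there. By parity, the rest of this route contains a path from s′ to the depot. That path is either the short path or crosses the switch. In both cases the route has a fifteenth private client, by Lemma 3.2(a) in the second case. So the all-ones vector is not a 2-tour.

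The second example shows, by contrast, that with general demands further inequalities can greatly improve the optimal value. As in [7], let R(S) be the least number of vehicles that serve clients of S in a feasible partition of all the clients. Consider the even vectors satisfying (1) and

$$x(\delta(S))\ge2R(S)\quad\text{for } S\subseteq N. \tag{7}$$

If x is such a vector, then kx is a k-tour, because every vehicle can follow all of x. For nonnegative costs, this relaxation therefore underestimates the optimum by a factor of at most k. We show that the factor cannot be lowered.

Let m > k ≥ 2, B = m + 1 and $C=2B^k$. Form m stars, each having one client of demand $B^{i-1}$ for every type i = 1, …, k. Join the center of each star to the depot by an edge of cost 1. Attach to the depot k further clients with demands $C-a_i$, where
$$a_1=m+k\sum_{i=2}^kB^{i-1},\qquad a_i=(m-k)B^{i-1}\quad(2\le i\le k).$$
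All other edges have cost 0.

The k further clients have demands above C/2, and the total demand is kC. So each vehicle takes one of them and is full. By the uniqueness of expansions in base B, vehicle 1 serves all clients of type 1 and k clients of every other type, while vehicle i ≥ 2 serves m − k clients of type i. Every such choice is feasible, and every k-tour costs at least 2m + 2(k − 1)(m − k).

Let x equal 2 on the edges of cost 1 and 2k on all other edges. It is even and satisfies (1). A nonempty set S ⊆ N with x(δ(S)) < 2k is a union of fewer than k stars, and then R(S) = 1. Hence x satisfies (7). Its cost is 2m, so the ratio tends to k as m grows.

Thus, in the worst case, a complete description of GVRP(G) improves on the capacity constraints by a factor of k in cost, but only by a constant factor in overload. We have not determined that constant. We also do not know whether the lower bound of order log(n/t) is tight on sparse graphs when n/t is smaller than every power of k.

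## References

[1] J.M. Belenguer and E. Benavent, "A cutting plane algorithm for the capacitated arc routing problem," *Computers and Operations Research* 30 (2003) 705–728.

[2] J.M. Belenguer, M.C. Martinez and E. Mota, "A lower bound for the split delivery vehicle routing problem," *Operations Research* 48 (2000) 801–810.

[3] C. Bode and S. Irnich, "Cut-first branch-and-price-second for the capacitated arc-routing problem," *Operations Research* 60 (2012) 1167–1182.

[4] R.D. Carr and N. Simonetti, "A new integer programming formulation of the graphical traveling salesman problem," *Proceedings of IPCO* (2021); arXiv:2006.04933.

[5] J. Chen, R.D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *Journal of the ACM* 54 (2007), Article 16.

[6] G. Cornuéjols, J. Fonlupt and D. Naddef, "The traveling salesman problem on a graph and some related integer polyhedra," *Mathematical Programming* 33 (1985) 1–27.

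[7] G. Cornuéjols and F. Harche, "Polyhedral study of the capacitated vehicle routing problem," *Mathematical Programming* 60 (1993) 21–52.

[8] B. Fleischmann, "Linear programming approaches to traveling salesman and vehicle scheduling problems," XIth International Symposium on Mathematical Programming (Bonn, 1982), as reported in [7].

[9] D. Gale, "A theorem on flows in networks," *Pacific Journal of Mathematics* 7 (1957) 1073–1082.

[10] M. Lubin, I. Zadik and J.P. Vielma, "Regularity in mixed-integer convex representability," arXiv:1706.05135 (2017).

[11] G. Ozbaygin, O. Karasan and H. Yaman, "New exact solution approaches for the split delivery vehicle routing problem," *EURO Journal on Computational Optimization* 6 (2018) 85–115.

[12] M. Walter, "The graphical traveling salesperson problem has no integer programming formulation in the original space," arXiv:2106.10097 (2021).
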